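# Node-wise Backtracking Can Slow a Fast Decentralized Gradient Method Exponentially in the Network Size

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zhao, Song and Ye proposed that each sensor of a network find its own Lipschitz constant by backtracking inside an accelerated gradient method. We ask what is lost when the $m$ nodes backtrack at different times. We study Nesterov's method on the penalized consensus objective with smooth convex local functions. If the inverse step size of node $i$ grows by a factor $\kappa_i$, known variable-metric arguments multiply the constant of the $O(1/k^2)$ rate by the product of the $\kappa_i$. We prove that this exponential loss occurs. On a weighted path with piecewise quadratic convex functions that share a minimizer, $m-1$ nodes each backtrack in a single iteration, by a common factor $\kappa>1$, and the constant is $\Omega(\kappa^m/m^5)$, even for the best iterate. The same problems show that the last iterate has no polynomial rate uniformly in $m$. A local correction that needs no extra communication replaces the product by a weighted average of the $\kappa_i$.**

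***Keywords*—Decentralized Computing, Backtracking, Nesterov Acceleration, Variable Metric, Worst-Case Analysis**

## I. Introduction

In in-situ seismic tomography, a network of sensors reconstructs an image of the subsurface without sending its measurements to a center. Each sensor records different rays, so the curvature of its objective is private and usually unknown. Zhao, Song and Ye [1] therefore gave their fast decentralized gradient descent method a node-wise backtracking rule, and called the result FDGD-BT. A node multiplies its own Lipschitz estimate by $\rho>1$ whenever a local descent test fails, and tells nobody.

The underlying problem is to minimize $\sum_{i=1}^m F_i(x)$ over $x\in\mathbb R^n$ on a connected undirected network. Node $i$ holds a convex function $F_i$ with an $L_i$-Lipschitz gradient.

Each node backtracks only finitely often, and for a single computer this settles the matter: the accelerated rate holds with the final estimate in place of the true constant [2]. In a network, however, $m$ estimates rise at unrelated times. Does this lack of coordination matter?

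The question needs one adjustment. FDGD-BT divides only the local gradient by the local estimate. As Proposition 1 shows, its limit, when it exists, minimizes a penalized objective whose weights are chosen by the backtracking itself. We therefore fix the penalized objective and divide its whole gradient by the local inverse step size. We keep the three-sequence acceleration and the descent test of [1].

We make two contributions.

1. We determine the worst-case cost of uncoordinated backtracking for this method, up to a polynomial factor in $m$. When the nodes slow down by a common factor $\kappa$, the constant in the rate is multiplied by about $\kappa^m$ (Theorem 2). The hard problems are piecewise quadratic, have a common minimizer, and live on a path with geometrically decreasing weights.
2. We show that the loss disappears if a node that backtracks also pulls one auxiliary variable toward its starting point (Theorem 1).

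Section II reviews earlier work. Section III gives the algorithms and the theorems. Section IV constructs and analyzes the worst-case test problem, and Section V concludes.

## II. Related Work

Decentralized gradient descent with a fixed step minimizes a penalized objective [3]. Nesterov's acceleration [4], [5] has been combined with such penalties in [6], [7], using known smoothness constants. Recent adaptive methods [8]–[10] estimate curvature locally and then reconcile the step sizes by a global or neighbor-wise consensus. Their rate for convex problems is $O(1/k)$.

Node-wise backtracking is a variable-metric method. The standard analysis assumes $D_{k+1}\preceq(1+\eta_k)D_k$ for the metrics and loses the factor $\prod_k(1+\eta_k)$ [11]. The accelerated case is due to Bonettini, Porta and Ruggiero [12, Lemma 3.3 and Theorem 3.1]. This is the closest earlier work, and our Theorem 1(a) is their argument. For a scalar metric the product telescopes. To our knowledge, it was not known whether the product is needed for diagonal metrics that are nondecreasing and stay between $I$ and $\kappa I$. We show that it is needed even when every change is forced by a failed descent test.

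Accelerated methods with per-coordinate adaptive steps are commonly analyzed on bounded domains [13]; see the discussion in [14]. In online learning, mirror descent with varying steps can fail on unbounded domains where dual averaging does not [15]. Mixing with the initial point repairs it [16]. Our correction borrows this idea and arranges it so that a rejected step needs no new message. The lower bound is inspired by the physical fact that switching the properties of a medium in time can pump energy into a wave [17].

## III. Algorithm Design

**Notation.** Row $i$ of $\mathbf x\in\mathbb R^{m\times n}$ is the copy $x^{(i)}$ held by node $i$, and $\mathbf F(\mathbf x)=\sum_iF_i(x^{(i)})$. We call $\mathbf x$ consensual if its rows agree. Norms are Euclidean, and $\|\mathbf x\|_M^2=\langle\mathbf x,M\mathbf x\rangle$. The mixing matrix $W$ is symmetric, stochastic and supported on the network, and its fixed vectors are the constant ones. Put $U=(I-W)/2$, so that $0\preceq U\preceq I$. Unless stated otherwise, $\theta_k=2/(k+2)$.

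The diagonal matrix $\Lambda_k=\operatorname{diag}(\lambda_k^{(i)})$ holds the estimates at the start of iteration $k$. We write $\mathbf a,\mathbf u,\mathbf z$ for the sequences $\mathbf x^{\rm ag},\mathbf x^{\rm md},\mathbf x$ of [1].

### A. The Algorithms and Their Interpretation

Starting from $\mathbf y_0=0$ and $\mathbf a_0=\mathbf z_0$, FDGD-BT computes

$$
\begin{aligned}
\mathbf y_{k+1}&=\mathbf y_k+U\mathbf z_k,\\
\mathbf u_k&=(1-\theta_k)\mathbf a_k+\theta_k(I-U)\mathbf z_k,\\
\mathbf z_{k+1}&=(I-U)\mathbf z_k-\mathbf y_{k+1}-\theta_k^{-1}\Lambda_{k+1}^{-1}\nabla\mathbf F(\mathbf u_k),\\
\mathbf a_{k+1}&=(1-\theta_k)\mathbf a_k+\theta_k\mathbf z_{k+1}.
\end{aligned}
$$

The estimates are eventually equal to some $\Lambda$.

**Proposition 1.** *If $\mathbf a_k\to\mathbf a$ in FDGD-BT, then $(I-W)\mathbf a+\Lambda^{-1}\nabla\mathbf F(\mathbf a)=0$.*

*Proof.* The recursion gives $\mathbf a_{k+1}=\mathbf u_k-\theta_k\mathbf y_{k+1}-\Lambda_{k+1}^{-1}\nabla\mathbf F(\mathbf u_k)$. For $t\ge1$ it also gives $2\mathbf z_t=(t+1)\mathbf a_t-(t-1)\mathbf a_{t-1}$. Summing the latter,

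$$
\theta_k\mathbf y_{k+1}=\frac{U}{k+2}\Big(2\mathbf z_0+(k+1)\mathbf a_k+\sum_{t=1}^{k-1}\mathbf a_t\Big).\tag{1}
$$

If $\mathbf a_k\to\mathbf a$, then $\theta_k\mathbf z_k\to0$, $\mathbf u_k\to\mathbf a$ and $\theta_k\mathbf y_{k+1}\to2U\mathbf a$. □

Such a limit is consensual only if it minimizes every $F_i$. In fact the consensus claim (18) in [1, Theorem 1] fails. Take $m=2$, $F_i(x)=(x-b_i)^2/2$, $b=(1,-1)^T$ and $\Lambda_0=I$. Then $\mathbf a_{k+1}=b-\theta_k\mathbf y_{k+1}$. If $U\mathbf a_k\to0$, then (1) gives $\mathbf a_k\to b$, which contradicts $Ub\ne0$.

When $\Lambda=\lambda I$, the limit in Proposition 1 minimizes

$$
\Phi(\mathbf x)=\mathbf F(\mathbf x)+\tfrac12\langle\mathbf x,Q\mathbf x\rangle,\qquad Q=\beta U,
$$

with $\beta=2\lambda$. From now on we fix $\beta>0$ and assume that $\Phi$ has a minimizer $\mathbf x^*$. If the $F_i$ share a minimizer, as they do for noise-free unregularized tomography, minimizing $\Phi$ solves the consensus problem exactly. In general it gives only an approximation.

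---

**Algorithm 1** (plain and anchored variants). Set $\mathbf a_0=\mathbf z_0=\mathbf x_0$ and $\Lambda_0=\lambda_0I$. For $k=0,1,\dots$:

1. Form $\mathbf u_k=(1-\theta_k)\mathbf a_k+\theta_k\mathbf z_k$ and exchange it with the neighbors.
2. Each node $i$ tries $\lambda=\lambda_k^{(i)},\rho\lambda_k^{(i)},\rho^2\lambda_k^{(i)},\dots$. Writing $a,z,x_0$ for its own rows, it computes

$$
\begin{aligned}
\hat z&=z\quad\text{(plain)},\qquad\text{or}\qquad \hat z=x_0+\tfrac{\lambda_k^{(i)}}{\lambda}(z-x_0)\quad\text{(anchored)},\\
\hat u&=(1-\theta_k)a+\theta_k\hat z,\\
z^+&=\frac{\lambda\hat z+\beta z-\theta_k^{-1}\big(\nabla F_i(\hat u)+(Q\mathbf u_k)^{(i)}\big)}{\lambda+\beta},\\
a^+&=(1-\theta_k)a+\theta_kz^+.
\end{aligned}
$$

3. It accepts the first triple $(\lambda,z^+,a^+)$ that satisfies

$$
F_i(a^+)\le F_i(\hat u)+\langle\nabla F_i(\hat u),a^+-\hat u\rangle+\tfrac\lambda2\|a^+-\hat u\|^2.\tag{2}
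$$

---

Both variants communicate once per iteration, and $\lambda_k^{(i)}\le\max\{\lambda_0,\rho L_i\}$. They differ only when a node backtracks.

Let $M_k=\Lambda_k+\beta I$. Put $\gamma_0=0$ and $\gamma_k=(k-1)/(k+2)$ for $k\ge1$. For any sequence write $\Delta v_k=v_k-v_{k-1}$, with $\Delta v_0=0$, and $\bar v_k=v_k+\gamma_k\Delta v_k$. Eliminating $\mathbf z$ turns the plain variant into

$$
\mathbf u_k=\bar{\mathbf a}_k,\qquad \mathbf a_{k+1}=\bar{\mathbf a}_k-M_{k+1}^{-1}\nabla\Phi(\bar{\mathbf a}_k).\tag{3}
$$

*Remark:* Equation (3) describes bodies of mass $\lambda_k^{(i)}+\beta$ joined by springs. Backtracking increases a mass and keeps its velocity, so it creates kinetic energy. If this energy then moves to a node that has not yet backtracked, it can be multiplied again.

### B. Convergence Analysis

We begin with a one-step inequality for both variants.

**Lemma 1.** *For any $\theta_k\in(0,1]$ and any $\mathbf x$,*

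$$
\begin{aligned}
\Phi(\mathbf a_{k+1})-\Phi(\mathbf x)\le{}&(1-\theta_k)\big(\Phi(\mathbf a_k)-\Phi(\mathbf x)\big)\\
&+\tfrac{\theta_k^2}{2}\big(\|\mathbf x-\hat{\mathbf z}_k\|^2_{\Lambda_{k+1}}+\beta\|\mathbf x-\mathbf z_k\|^2-\|\mathbf x-\mathbf z_{k+1}\|^2_{M_{k+1}}\big).
\end{aligned}
$$

*Proof.* Let $\ell$ be the linearization of $\mathbf F$ at $\hat{\mathbf u}_k$ plus the linearization of the penalty at $\mathbf u_k$. By convexity, $\ell\le\Phi$. Put

$$
G(\mathbf x)=\ell(\mathbf x)+\tfrac{\theta_k}2\big(\|\mathbf x-\hat{\mathbf z}_k\|^2_{\Lambda_{k+1}}+\beta\|\mathbf x-\mathbf z_k\|^2\big).
$$

The tests (2) and $Q\preceq\beta I$ give $\Phi(\mathbf a_{k+1})\le(1-\theta_k)\Phi(\mathbf a_k)+\theta_kG(\mathbf z_{k+1})$. The point $\mathbf z_{k+1}$ minimizes the quadratic $G$, so $G(\mathbf z_{k+1})=G(\mathbf x)-\frac{\theta_k}2\|\mathbf x-\mathbf z_{k+1}\|^2_{M_{k+1}}$. Finally use $\ell(\mathbf x)\le\Phi(\mathbf x)$. □

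For the plain variant, the choice $\mathbf x=\mathbf a_k$ gives the energy inequality

$$
\Phi(\mathbf a_{k+1})+\tfrac12\|\Delta\mathbf a_{k+1}\|^2_{M_{k+1}}\le\Phi(\mathbf a_k)+\tfrac12\|\Delta\mathbf a_k\|^2_{M_{k+1}}.\tag{4}
$$

**Theorem 1.** *Let $k\ge1$ and $\kappa_i=(\lambda_k^{(i)}+\beta)/(\lambda_0+\beta)$.*

*(a) The plain variant satisfies*

$$
\Phi(\mathbf a_k)-\Phi(\mathbf x^*)\le\frac{2(\lambda_0+\beta)}{(k+1)^2}\Big(\prod_i\kappa_i\Big)\|\mathbf x_0-\mathbf x^*\|^2 .
$$

*(b) The anchored variant satisfies*

$$
\Phi(\mathbf a_k)-\Phi(\mathbf x^*)\le\frac{2(\lambda_0+\beta)}{(k+1)^2}\sum_i\kappa_i\|x_0^{(i)}-x^{*(i)}\|^2 .
$$

*Proof.* Let $P_k=\theta_{k-1}^{-2}(\Phi(\mathbf a_k)-\Phi(\mathbf x^*))+\frac12\|\mathbf z_k-\mathbf x^*\|^2_{M_k}$, with the first term omitted for $k=0$. Since $\theta_0=1$ and $(1-\theta_k)\theta_k^{-2}\le\theta_{k-1}^{-2}$, Lemma 1 gives

$$
P_{k+1}\le P_k+\tfrac12\big(\|\mathbf x^*-\hat{\mathbf z}_k\|^2_{\Lambda_{k+1}}-\|\mathbf x^*-\mathbf z_k\|^2_{\Lambda_k}\big).
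$$

In the plain variant the added term is $\frac12\|\mathbf x^*-\mathbf z_k\|^2_{M_{k+1}-M_k}$. Hence $P_{k+1}\le P_k\det M_{k+1}/\det M_k$, which proves (a).

In the anchored variant, convexity of the squared norm bounds the added term by $\frac12\|\mathbf x^*-\mathbf x_0\|^2_{M_{k+1}-M_k}$. These terms telescope, which proves (b). □

Without momentum the product does not appear, at least when there is a common minimizer.

**Proposition 2.** *Suppose that $x^*$ minimizes every $F_i$, and let $R=\max_i\|x_0^{(i)}-x^*\|$. The plain variant with $\theta_k\equiv1$ satisfies $\Phi(\mathbf a_k)-\min\Phi\le R^2\operatorname{tr}M_k/(2k)$.*

*Proof.* Let $\tilde z$ be row $i$ of $(I-U)\mathbf z_k$. The point $z^+$ minimizes $\langle\nabla F_i(z),x\rangle+\frac\lambda2\|x-z\|^2+\frac\beta2\|x-\tilde z\|^2$. Compare with $x=x^*$, and use (2), convexity and $F_i(z^+)\ge F_i(x^*)$. This gives

$$
(\lambda+\beta)\|z^+-x^*\|^2\le\lambda\|z-x^*\|^2+\beta\|\tilde z-x^*\|^2 .
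$$

Since $I-U$ is stochastic, all rows stay within $R$ of $x^*$. By Lemma 1, the objective gaps are nonincreasing, and those of $\mathbf a_1,\dots,\mathbf a_k$ sum to at most $\frac12R^2\operatorname{tr}M_k$. □

Our main result is that with momentum the product cannot be removed.

**Theorem 2.** *Fix $\lambda_0,\beta>0$, $\rho>1$ and an integer $J\ge1$. Put $L=\lambda_0\rho^J$ and $\kappa=(L+\beta)/(\lambda_0+\beta)$. There is $c>0$, depending only on these numbers, such that for every $m\ge2$ there exist*

- *a mixing matrix on the path with $m$ nodes,*
- *convex piecewise quadratic functions $F_i:\mathbb R^{m+3}\to[0,\infty)$ with $L$-Lipschitz gradients and $F_i(0)=0$,*
- *a consensual $\mathbf x_0\ne0$, and integers $K\ge1$ and $k_*\ge2\kappa^{(m-1)/2}$,*

*for which the plain variant behaves as follows.*

*(a) Each node $i<m$ raises its estimate in exactly one iteration, from $\lambda_0$ to $L$. Node $m$ never does.*

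*(b)* $\displaystyle\min_{k\le K}\mathbf F(\mathbf a_k)\ge\frac{c\,\kappa^{m-1}}{m^5}\cdot\frac{\|\mathbf x_0\|^2}{K^2}.$

*(c)* $\displaystyle\mathbf F(\mathbf a_{k_*})\ge\frac{c\,\kappa^{m-1}}{m^2}\,\mathbf F(\mathbf x_0)\quad$ *and* $\displaystyle\quad\mathbf F(\mathbf a_{k_*})\ge\frac{c\,\|\mathbf x_0\|^2}{(\log k_*)^{10}}.$

Here $\mathbf x^*=0$ and $\Phi\ge\mathbf F$, so (b) matches Theorem 1(a) within a factor $O(m^5)$. Part (c) excludes every last-iterate bound $C\|\mathbf x_0-\mathbf x^*\|^2k^{-\alpha}$ with $C$ and $\alpha>0$ independent of $m$. The proof occupies the next section.

## IV. Worst-Case Test

The local variable is $x=(\xi,s_0,\dots,s_{m-1},\sigma_1,\sigma_2)$, and its coordinates have the following roles.

- The coordinate $\xi$ carries an oscillation along the path.
- The coordinates $s_l$ are clocks. The clock $s_0$ starts the oscillation, and $s_j$ makes node $j$ backtrack when it holds the oscillation's energy in kinetic form.
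- The coordinate $\sigma_1$ keeps the error large early in the run. The amplified oscillation then throws $\sigma_2$ far away, which keeps the error large afterwards.

### A. Test Settings

Dividing $F_i,\lambda_0,\beta$ by $\lambda_0+\beta$ does not change the iterates, so assume $\lambda_0+\beta=1$. Constants in $O(\cdot)$ depend only on $\lambda_0,\rho,J$. Let $r$ be the least even integer with $r\ge C_0m$, where $C_0$ is a sufficiently large constant, and put $\varepsilon=m/r$.

Fix an integer $p\ge6$ with $f:=2/(p+2)\le\lambda_0/16$. Put $\eta=1/(3p)$ and $V=\eta fp<2\eta$. Define

$$
A=\kappa^{(m-1)/2},\quad \delta=\frac2{2r+1},\quad \omega_j=r^{-2}\kappa^{-j/2},\quad \tau_j=\Big\lceil\frac{\pi}{\delta\omega_j}\Big\rceil,\quad N=p+\sum_{j=1}^{m-1}\tau_j,\quad T=rN.
$$

Then $r^4A\le T=O(r^4A)$.

**Schedule.** Let

$$
k_0=T+2N,\qquad k_1=k_0+p,\qquad k_{j+1}=k_j+\tau_j\ \ (1\le j\le m-2),\qquad k_m=k_{m-1}+\Big\lceil\frac{\pi}{2\omega_{m-1}}\Big\rceil .
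$$

Thus $k_m\le T+3N$. Stage $j$ consists of the iterations $k_j\le k<k_{j+1}$. The *planned masses* start at $1$, and the mass of node $j<m$ becomes $\kappa$ in iteration $k_j$.

**Network.** Let $Q$ be the Laplacian of the path with weight $\delta\sqrt\kappa\,\omega_j^2$ on the edge $(j,j+1)$. For large $r$, $W=I-2Q/\beta$ is a mixing matrix. Put $h_i=\omega_{i-1}^2$ and $H=Q+\operatorname{diag}(h_i-Q_{ii})$. Since $Q_{ii}=O(\delta h_i)$,

$$
(1-O(\delta))\operatorname{diag}(h_i)\preceq H\preceq2\operatorname{diag}(h_i)\preceq I.\tag{5}
$$

**Clocks.** Let $g_0=4/(T+2)$, and define a scalar sequence by $\chi_{k+1}=\bar\chi_k+g_0\mathbb 1[k<T]$. Choose $\chi_0$ so that $\bar\chi_T=0$. Induction gives $\Delta\chi_1=g_0$ and $\Delta\chi_k=g_0(k+2)/4$ for $2\le k\le T$. Hence $\Delta\chi_T=1$, $|\chi_0|\le T+1$, and $\bar\chi_k\le\chi_T=-\gamma_T\le-\frac12$ for $k<T$.

For $k\ge T$ we have $\bar\chi_k=\chi_{k+1}$. Since $1-\gamma_k\le3/T$, the speed $\Delta\chi_k$ is $1-O(1/r)$ for $T\le k\le T+4N$. Define the positive thresholds

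$$
b_0=\bar\chi_{k_0}-\tfrac12,\qquad b_j=\bar\chi_{k_j-1}\quad(1\le j<m).
$$

The *reflected clock* $\chi^0_k$ equals $\chi_k$ for $k\le k_0$, and afterwards obeys $\chi^0_{k+1}=\bar\chi^0_k-f\,\mathbb 1[k<k_1]$. For $0\le t\le p$,

$$
\Delta\chi^0_{k_0+t}=1-ft+O(1/r),\qquad \bar\chi^0_{k_0+t}-b_0=\frac12+\frac{t(p-1-t)}{p+2}+O(1/r).
$$

From $k_1$ until $T+4N$ its velocity is $-\frac{p-2}{p+2}+O(1/r)\in[-1,-\frac13]$. Since $b_0=2N(1-O(1/r))$, we obtain

$$
\begin{aligned}
&\bar\chi^0_k\le b_0&&(k<k_0),\\
&\bar\chi^0_k\ge b_0+\tfrac38&&(k_0\le k<k_1),\\
&0\le\bar\chi^0_k\le b_0-\tfrac18-\tfrac13(k-k_1)&&(k_1\le k\le k_m).
\end{aligned}\tag{6}
$$

**Objectives.** Let $\phi$ be the one-sided Huber function, with $\phi(0)=0$ and $\phi'(t)=\min\{t_+,1\}$. Put

$$
g_1=\frac1{rT},\qquad g_2=\frac m{AT},\qquad B=\frac{V\kappa^{(m-2)/2}}{\omega_{m-1}},\qquad b_*=\frac{1+\kappa^{-1/2}}2B .
$$

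With $\eta_1=\eta$ and $\eta_i=0$ for $i>1$, define

$$
\begin{aligned}
F_i(x)={}&\tfrac12(h_i-Q_{ii})\xi^2+\tfrac{g_0}2\sum_{l=0}^{m-1}\phi(-2s_l)+g_1\phi(\sigma_1)+g_2\phi(\sigma_2)\\
&+\tfrac f4\,\phi\big(4(s_0-b_0-\eta_i\xi)\big)&&\text{(entry term)}\\
&+\mathbb 1[i=m-1]\;r^{-3}\phi(\xi-b_*-\sigma_2)&&\text{(exit term)}\\
&+\mathbb 1[i<m]\;\tfrac L2(s_i-b_i)_+^2&&\text{(wall)}.
\end{aligned}
$$

Every term is convex, nonnegative and zero at the origin. Without the wall, the gradient has Lipschitz constant at most $8f+O(1/r)\le\lambda_0$. The only other term containing $s_i$ is $\frac{g_0}2\phi(-2s_i)$, which vanishes where the wall is active. Hence $\nabla F_i$ is $L$-Lipschitz.

All nodes start at $\xi=0$, $s_l=\chi_0$, $\sigma_1=T$, $\sigma_2=0$. Then

$$
\|\mathbf x_0\|^2=O(m^2T^2),\qquad \Phi(\mathbf x_0)=\mathbf F(\mathbf x_0)\le5m^2.\tag{7}
$$

### B. Energy Transfer along the Path

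We first record a stability fact. Let $0\preceq H\preceq I$, let $M$ be diagonal with $I\preceq M\preceq\kappa I$, and put $|(v,d)|_M^2=v^THv+d^TMd$. If $v_{k+1}=\bar v_k-M^{-1}H\bar v_k+w_k$, then

$$
|(v_{k+1},\Delta v_{k+1})|_M\le|(v_k,\Delta v_k)|_M+O(\|w_k\|).\tag{8}
$$

By the triangle inequality it suffices to treat $w_k=0$. Pass to $M^{1/2}v$ and diagonalize $\hat H=M^{-1/2}HM^{-1/2}$. For an eigenvalue $s\in[0,1]$ and $v^+=(1-s)\bar v$,

$$
sv^2+(\bar v-v)^2-s(v^+)^2-(v^+-v)^2=s(\bar v-v)^2+s^2(1-s)\bar v^2\ge0.
$$

Together with $0\le\gamma_k\le1$, this proves (8). Note also that raising one mass from $1$ to $\kappa$ multiplies $|\cdot|_M$ by at most $\sqrt\kappa$.

**Lemma 2.** *Let $M_k$ be the planned masses. Let $\xi_k\in\mathbb R^m$ vanish for $k\le k_0$, and for $k_0\le k<k_m$ let*

$$
\xi_{k+1}=\bar\xi_k-M_{k+1}^{-1}\big(H\bar\xi_k-\eta f\,\mathbb 1[k<k_1]\,e_1+\alpha_ke_{m-1}\big),
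$$

*where $0\le\alpha_k\le r^{-3}$, and $\alpha_k=0$ for $k<k_{m-1}$. Put $X_k=(\xi_k,\Delta\xi_k)$. Then:*

*(i) $|X_k|_{M_k}\le(1+O(\varepsilon))V\kappa^{j/2}$ for $k_j<k\le k_{j+1}$ and $0\le j<m$.*

*(ii) $\xi_{k,m-1}=B\big(\sin(\omega_{m-1}(k-k_{m-1}))+O(\varepsilon)\big)$ for $k_{m-1}\le k\le k_m$.*

*Proof.* In stage $0$, the sequence $\frac12\eta f\,t(t+1)e_1$, with $t=k-k_0$, satisfies the recursion up to $O(1/r)$. By (8), $X_{k_0+t}$ is within $O(1/r)$ of $(0,\eta ft\,e_1)$ for $t\le p$. This proves (i) for $j=0$, and shows that $X_{k_1}$ is within $O(1/r)$ of $(0,Ve_1)$.

Now fix a stage $j\ge1$. Write $\omega=\omega_j$, use the variable $\zeta=M^{1/2}\xi$, and ignore $\alpha_k$ for the moment. Nodes $1,\dots,j$ have mass $\kappa$, so

$$
\hat H_{jj}=\hat H_{j+1,j+1}=\omega^2,\quad \hat H_{j,j+1}=-\delta\omega^2,\quad \hat H_{j-1,j-1}=\kappa\omega^2,\quad \hat H_{j+2,j+2}=\omega^2/\kappa .
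$$

The other off-diagonal entries in rows $j-1,\dots,j+2$ are $O(\delta\omega^2)$. Thus nodes $j$ and $j+1$ resonate with each other but not with their outer neighbors.

Put $\nu_\pm=\omega(1\mp\delta/2)$ and

$$
v_\pm=e_j\pm e_{j+1}+q_\pm e_{j-1}+q'_\pm e_{j+2},
$$

omitting indices outside the path. Choose $q_\pm,q'_\pm$ so that rows $j-1$ and $j+2$ of $(\hat H-\nu_\pm^2I)v_\pm$ vanish. Since $\kappa>1$ is fixed, these coefficients are $O(\delta)$. The first-order terms cancel in rows $j$ and $j+1$, so

$$
\|(\hat H-\nu_\pm^2I)v_\pm\|=O(\delta^2\omega^2).
$$

Consider the approximate solution

$$
\hat\zeta_t=\frac12\sum_\pm\frac{\sin(\nu_\pm t)}{\nu_\pm}\,v_\pm,\qquad t=k-k_j.
$$

Its residual in the recursion is

$$
\big(\hat\zeta_{t+1}-2\hat\zeta_t+\hat\zeta_{t-1}+\hat H\hat\zeta_t\big)+(1-\gamma_k)\Delta\hat\zeta_t+\gamma_k\hat H\Delta\hat\zeta_t=O(\delta^2\omega+\omega^2+1/T).
$$

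Over at most $\tau_j$ steps these residuals sum to $O(\delta+\omega/\delta+\tau_j/T)=O(1/r)$. At $t=0$ the state of $\hat\zeta$ is within $O(1/r)$ of $(0,e_j)$. By (8), the exact solution started at $(0,e_j)$ stays within $O(1/r)$ of $\hat\zeta$ in the energy norm.

At $t=\pi/(\delta\omega)$ the two phases are $\nu_+t=r\pi$ and $\nu_-t=(r+1)\pi$. Since $r$ is even, the state of $\hat\zeta$ at $t=\tau_j$ is within $O(1/r)$ of $(0,e_{j+1})$. Node $j$ has mass $\kappa$ and node $j+1$ has mass $1$. In the variable $\xi$, a complete stage therefore maps $(0,e_j)$ to $\sqrt\kappa\,(0,e_{j+1})+O(1/r)$.

Let $V_j=V\kappa^{(j-1)/2}$ and $\epsilon_j=|X_{k_j}-(0,V_je_j)|_{M_{k_j}}/V_j$. The change of mass multiplies the absolute error by at most $\sqrt\kappa$, and by (8) that error does not grow during the stage. Hence $\epsilon_{j+1}\le\epsilon_j+O(1/r)$, and $\epsilon_j=O(\varepsilon)$ for all $j<m$.

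The forces $\alpha_k$ act only in the last stage and add at most $O(r^{-3}/\omega_{m-1})=O(A/r)$ to the error. This proves (i). For (ii), take $j=m-1$. Then $\omega\hat\zeta_{t,j}=\sin(\omega t)+O(\delta)$ throughout the stage, and $V_j/\omega=B$. By (5), an error $O(\varepsilon V_j)$ in the energy norm changes $\xi_{k,j}$ by $O(\varepsilon B)$. □

### C. The Backtracking Times

We now check that the algorithm itself produces the planned masses.

**Lemma 3.** *In the plain variant the masses are the planned ones for all $k$. For $k\le k_m$, the columns of $\mathbf a_k$ are as follows:*

- *the $\xi$-column is a sequence as in Lemma 2;*
- *the $s_0$-column is $\chi_k^0\mathbf 1$;*
- *the $s_l$-column is $\chi_k\mathbf 1$ for $k\le k_l$ and $1\le l<m$;*
- *the $\sigma_2$-column vanishes for $k\le k_{m-1}$.*

*Proof.* Assume the claims up to some $k<k_m$, and consider iteration $k$. Lemma 2 applies to the iterates computed so far.

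*Entry term.* We claim that

$$
\eta|\bar\xi_{k,1}|\le\tfrac18+\tfrac13(k-k_1)_+ .\tag{9}
$$

The left side is zero for $k\le k_0$. For $k_0<k\le k_2$, Lemma 2(i) gives $|\Delta\xi_{k,1}|\le4\eta$. Hence $|\bar\xi_{k,1}|\le4\eta(k-k_0+1)$, and (9) follows from $4\eta^2(p+1)\le\frac18$. For $k_j<k\le k_{j+1}$ with $j\ge2$, Lemma 2(i) and (5) give $|\bar\xi_{k,1}|=O(1/\omega_j)$, while $k-k_1\ge\tau_{j-1}\ge r/\omega_{j-1}$. So (9) holds again.

By (6) and (9), the factor $\phi'$ in the entry term is exactly $1$ at every node in stage $0$. It is exactly $0$ in the other iterations.

*Exit term.* For $k\le k_{m-1}$, Lemma 2(i) and (5) give $\bar\xi_{k,m-1}\le(\kappa^{-1/2}+O(\varepsilon))B<b_*$. So the exit term is inactive. Later it supplies a force $\alpha_k\in[0,r^{-3}]$.

*Clocks.* The matrix $Q$ annihilates consensual columns. The $s_0$-column, and the $s_l$-column for $k<k_l$, have nonzero gradients only before iteration $k_1$, when all planned masses equal $1$. By (3), the claims about all columns therefore pass to $k+1$, provided that the accepted masses are the planned ones.

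*Tests that pass.* A node whose estimate is already $L$ passes (2). Node $m$ always passes with $\lambda_0$. At a node $i<m$ with $k<k_i$, both the query point and the trial point have $s_i\le b_i$. The wall contributes nothing to (2), so this node also passes with $\lambda_0$.

*The test of node $j$ at $k=k_j$.* The $s_j$-component of row $j$ of $\nabla\Phi(\mathbf u_k)$ is $Ld$, where $d=\bar\chi_{k_j}-b_j\ge\frac12$. We show that the rest of this row is small.

By (4) and (7), $\Phi(\mathbf a_t)\le5m^2\kappa^{j-1}$ for $t\le k_j$. Let $\Psi$ be the sum of the penalty and the $\xi^2$ terms. It is a quadratic form with $0\le\Psi\le\Phi$, so

$$
\sqrt{\Psi(\mathbf u_k)}\le2\sqrt{\Psi(\mathbf a_k)}+\sqrt{\Psi(\mathbf a_{k-1})}=O(m\kappa^{(j-1)/2}).
$$

The $j$-th diagonal block of its Hessian is at most $h_jI$. Hence row $j$ of $\nabla\Psi(\mathbf u_k)$ has norm at most $\sqrt{2h_j\Psi(\mathbf u_k)}=O(m/r^2)$. The entry and exit terms are inactive. The remaining terms contribute at most $g_0\sqrt m+g_1+g_2=O(1/r)$.

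For a trial value $\lambda\le L/\rho$, the step in $s_j$ has length $D=Ld/(\lambda+\beta)$, and the whole step has squared length $D^2(1+O(r^{-2}))$. Put $t=\min\{1,d/D\}\ge\lambda/L$. At the trial point the wall exceeds its linearization by

$$
LD^2\Big(t-\frac{t^2}2\Big)\ge\frac{\lambda D^2}2\Big(2-\frac\lambda L\Big)\ge\frac{\lambda D^2}2\Big(2-\frac1\rho\Big).
$$

The other terms of $F_j$ are convex, so (2) fails when $r$ is large. It holds for $\lambda=L$. Node $j$ thus takes the mass $\kappa$, which completes the induction.

After iteration $k_{m-1}$ every estimate is a valid Lipschitz constant, so the masses never change again. □

### D. Proof of Theorem 2

Part (a) is contained in Lemma 3. Below, $c_1,c_2,\dots$ are positive constants independent of $m$.

*Part (c).* Take $k_*=k_m\ge T\ge r^4A$. Lemma 2(ii) gives $\xi_{k_m,m-1}\ge B/2$, so

$$
\mathbf F(\mathbf a_{k_*})\ge h_{m-1}B^2/16=V^2A^2/16 .
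$$

By (7), $\mathbf F(\mathbf x_0)\le5m^2$ and $\|\mathbf x_0\|^2=O(m^2r^8A^2)$. Both inequalities of (c) follow, since $r$ is of order $m$ and $m=O(\log k_*)$.

*Part (b), iterations $k\le3T$.* As long as its query values are at least $1$, the $\sigma_1$-column feels the constant force $-g_1$ at every node. Compare it with the consensual trajectory in which all masses stay $1$. That trajectory moves by $O(g_1T^2)=O(T/r)$ up to time $3T$.

The difference vanishes until $k_1$. Afterwards it obeys the recursion of (8), with $Q$ in place of $H$ and $\|w_k\|\le g_1\sqrt m$. Allowing for the later changes of mass, its velocity is at most

$$
O(g_1\sqrt m)\Big(3T+\sum_{j=1}^{m-2}\tau_j\kappa^{(m-1-j)/2}\Big)=O(g_1\sqrt m\,T)=O(\varepsilon).
$$

Here each summand is $O(\tau_{m-1})$, and $m\tau_{m-1}\le T$. By induction, all values and queries of $\sigma_1$ stay above $T/2$. Therefore

$$
\mathbf F(\mathbf a_k)\ge mg_1\phi(T/2)\ge\frac m{4r}\ge c_1\qquad(k\le3T).\tag{10}
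$$

*Part (b), iterations $k\ge3T$.* Write $\omega=\omega_{m-1}$, and note that $B$ is of order $r^{-2}\omega^{-2}$. During the last stage the $\sigma_2$-column starts at rest, and its forcing has norm at most $r^{-3}+g_2\sqrt m=O(r^{-3})$. By (8) it moves by $O(r^{-3}\omega^{-2})=O(B/r)$.

By Lemma 2, the argument of the exit term at time $k_{m-1}+t$ is therefore

$$
B\Big(\sin\omega t-\frac{1+\kappa^{-1/2}}2+O(\varepsilon)\Big).
$$

This exceeds $1$ in at least $c_2/\omega$ iterations of the last stage. So between times $T$ and $2T$ the $\sigma_2$-column receives a total impulse of at least $c_2r^{-3}/\omega=c_2A/r$.

Let $M$ be the final mass matrix, and let $\mu_k$ be the mass-weighted mean of the $\sigma_2$-column. Since $\mathbf 1^TQ=0$, for all $k\ge k_{m-1}$ we have

$$
\Delta\mu_{k+1}\ge\gamma_k\Delta\mu_k+\frac{\alpha_k}{\operatorname{tr}M}-g_2 .
$$

Here $\alpha_k\ge0$ denotes the force of the exit term, whatever the other coordinates do later. The product $\prod_{l=T}^{3T}\gamma_l$ telescopes and is at least $\frac1{30}$. Hence, for $k\ge3T$,

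$$
\mu_k\ge\frac{c_2AT}{30\,r\operatorname{tr}M}-g_2k^2\ge\frac{c_3AT}{m^2}-\frac{mk^2}{AT},
$$

where $c_3AT/m^2\ge2$ because $T\ge r^4A$.

Put $K=\max\{3T,\lfloor AT\sqrt{c_3/(2m^3)}\rfloor\}$. For $3T<k\le K$ we get $\mu_k\ge c_3AT/(2m^2)\ge1$. Jensen's inequality then gives

$$
\mathbf F(\mathbf a_k)\ge\frac{g_2\operatorname{tr}M}{\kappa}\,\phi(\mu_k)\ge\frac{g_2m\,\mu_k}{2\kappa}\ge c_4 .\tag{11}
$$

By (10) and (11), $\min_{k\le K}\mathbf F(\mathbf a_k)$ is at least a positive constant. By (7) and the choice of $K$, the quantity $A^2\|\mathbf x_0\|^2/(m^5K^2)$ is at most a constant. This proves (b). □

*Remark:* On these problems the anchored variant satisfies $\Phi(\mathbf a_k)\le2\kappa\|\mathbf x_0\|^2/(k+1)^2$ for all $k\ge1$. It falls below the error level of (10) and (11) within a constant times $mT$ rounds. The plain variant needs at least a constant times $\kappa^{(m-1)/2}m^{-3/2}T$ rounds.

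## V. Conclusion

A bound on the number of backtracking steps at each node does not make node-wise backtracking harmless. For Nesterov's method on the penalized consensus objective, the local slowdown factors can multiply across the network. For equal factors, the known product bound is sharp up to $O(m^5)$. Anchoring at the starting point replaces the product by a weighted average and costs no communication.

The lower bound concerns the plain variant of Algorithm 1, since FDGD-BT itself already has the wrong limit in general. It uses Huber-type objectives and edge weights that are exponentially small in $m$. We have not determined the worst case for least-squares objectives, for unweighted networks, or for exact primal-dual methods.
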